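# INSTANCE-OPTIMAL MONTE–CARLO PLANNING IS TRACTABLE ON FINITE STOCHASTIC TREES AND NP-HARD WITH TRANSPOSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional Monte–Carlo Tree Search (MCTS) stores whole distributions in place of means. We determine how many simulations a planner with this information needs, and when it can reach that number efficiently. The task is to identify a best, or nearly best, root action with probability $1-\delta$. The search graph is known, layered and of finite size $N$; the transition probabilities and the reward laws on $[0,1]$ are unknown and arbitrary. Let $T^\star$ be the instance-dependent constant in the asymptotic lower bound $T^\star\ln(1/\delta)$. Our planner, PLTS (Profile-Likelihood Tree Search), uses at most $(1+9\eta)T^\star\ln(1/\delta)+\widetilde O((1+T^\star)N^3/\eta^2)$ queries in expectation, for any $\eta\le 1/10$. On trees with max, min and chance nodes it runs in polynomial time, with either rollouts or a generative model. With a generative model and ordinary discounted or undiscounted returns, the same query bound holds when paths merge, but the computation becomes hard. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time planner achieves $\mathrm{poly}(N)(1+T^\star)^{2-c}$ queries for any $c>0$, even for tabular MDPs of horizon three and $\delta=1/20$. The exponent $2$ is attained in polynomial time.

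## 1 INTRODUCTION

The difficulty of a stochastic planning problem is not determined by its mean values. Two actions with means $1/2$ and $1/2-\Delta$ can be separated with order $\Delta^{-1}$ samples if their rewards are constant. If the rewards are Bernoulli, order $\Delta^{-2}$ samples are needed. CATSO and PATSO (Anonymous, n.d.) try to exploit such differences by keeping a distribution at every Q–node. Their stated $O(n^{-1/2})$ guarantee is nevertheless the one already known for scalar search. Their V–nodes also stay scalar, because repeated convolutions appear too expensive.

This leaves two questions. What is the most that a planner can gain from the full distributions? Can that information be carried through the search tree at polynomial cost?

### 1.1 OUR APPROACH AND CONTRIBUTIONS

We attach a *likelihood profile* to every Q–node and every V–node. For each candidate value of the node, the profile records how strongly the samples below it contradict that value. The root profiles decide both where to sample and when to stop.

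**Core contributions.** In the finite, known-graph setting of Sec. 2, we prove the following.

1. **Exact instance optimality.** PLTS attains the leading constant $T^\star$. Its non-asymptotic remainder is linear in $T^\star$ up to logarithms and involves no smallest transition probability or interior action gap (Sec. 4.2).
2. **Tractable distributional V–nodes.** On trees, PLTS runs in time polynomial in the tree size, $\ln(1/\delta)$ and the number of queries (Sec. 4.4).
3. **A quadratic statistical–computational gap.** When paths merge, a generative model and unlimited computation still give complexity nearly linear in $T^\star$. If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the best exponent of $T^\star$ for polynomial-time planners is exactly $2$, allowing polynomial factors in $N$ (Sec. 4.3).

**What is new.** MDP-GapE (Jonsson et al., 2020) has a gap-dependent planning bound with a factor $(AB)^{H-1}$, for $A$ actions, $B$ successors and horizon $H$. Our leading constant is optimal on each instance, and for rollouts it is bounded independently of $B$. For minimax trees without chance nodes, Kaufmann & Koolen (2017) give an instance lower bound. Nameki et al. (2026) compute optimal allocations for the thresholding problem with exponential-family leaves. Al Marjani & Proutiere (2021) and Kone & Jamieson (2026) study the different task of identifying an entire policy.

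On the computational side, hardness is known for linear function approximation (Kane et al., 2022) and for evaluating regret lower bounds (Boone & Maillard, 2025). We know of no earlier polynomial-time instance-optimal planner for stochastic trees, and of no earlier sample-complexity gap of this kind for tabular planning.

**Why transpositions matter.** If two root actions lead to common states, the noise in those states may cancel from the comparison. Deciding whether it cancels against every continuation policy is as hard as MAX-CUT.

## 2 SETTING AND BACKGROUND

The search graph is finite and known. It has layers $0,\dots,H$ and a single root $s_0$. Each nonterminal state is a max state or a min state; an MDP has only max states. The root is a max state with at least two actions. An *edge* $e=(s,a)$ has a nonempty set $\mathrm{ch}(e)$ of possible successors in the next layer. The size of the graph is
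$$N=2\sum_e|\mathrm{ch}(e)|.$$
Thus $N\ge4$, and both $H$ and the number of edges are at most $N/2$. A *transposition* is a nonterminal state that belongs to several sets $\mathrm{ch}(e)$. A *tree* is a graph without transpositions.

A model $p$ assigns to each edge an arbitrary law $p_e$ on $[0,1]\times\mathrm{ch}(e)$. The return is $\sum_{h<H}\beta_hr_h$, with known weights $\beta_h\ge0$ that sum to one. This covers normalized discounted returns, undiscounted returns and terminal rewards. For an edge in layer $h$,
$$Q_p(e)=\mathbb E_{(r,s')\sim p_e}[\beta_hr+V_p(s')].$$
Here $V_p(s)$ is the maximum or minimum of $Q_p(s,\cdot)$, and $V_p=0$ in layer $H$.

**Identification problem.** For a tolerance $\varepsilon\ge0$, a root action $a$ is a wrong answer on
$$\mathrm{Alt}(a)=\{q:\ \max_{b\ne a}Q_q(s_0,b)-Q_q(s_0,a)>\varepsilon\}.$$
A planner is *$\delta$-correct* if, in every model, it stops with a wrong answer with probability at most $\delta$. We write $\tau$ for its number of queries, take $\delta\le1/e$, and put $\ell=\ln(1/\delta)$.

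**Assumption 1** (in force throughout). *On a tree, set $g=1$. On any other graph, assume $\beta_0\ge1/H$ and set $g=\beta_0$. In both cases, $\varepsilon\le g/2$.*

Discounted and undiscounted returns satisfy $\beta_0\ge1/H$.

**Simulator access.** We treat two kinds of query together. In both, a *plan* $x$ in a known polytope $\mathcal P\subseteq[0,1]^{\text{edges}}$ visits edge $e$ with probability $x_e\rho_e$. A visit yields a fresh draw from $p_e$.

- *Generative model, on any graph.* A query samples one edge. Here $\mathcal P$ is the probability simplex and $\rho_e=1$.
- *Rollouts, on trees.* A query is a trajectory from the root, with all actions chosen by the planner. Here $\rho_e$ is the unknown product of transition probabilities leading to $e$, and $x_e$ is the product of action probabilities. The polytope is given by $x\ge0$, $\sum_ax_{s_0,a}=1$, and $\sum_ax_{s,a}=x_e$ for nonterminal $s\in\mathrm{ch}(e)$.

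For every edge, some plan has $x_e=1$. The *characteristic time* of $p$ is defined by
$$\Gamma_a(x)=\inf_{q\in\mathrm{Alt}(a)}\sum_ex_e\rho_e\,\mathrm{KL}(p_e\|q_e),\qquad \frac1{T^\star}=\Gamma^\star=\max_a\sup_{x\in\mathcal P}\Gamma_a(x),$$
with $0\cdot\infty=0$.

A planner is *polynomial-time* if the work it does before stopping or issuing query $t+1$ is polynomial in $t$, $N$, $\ell$ and the bit length of its inputs and observations.

## 3 PROFILE-LIKELIHOOD TREE SEARCH

Several ideas from bandit identification enter the design. Likelihood-ratio stopping with an optimized allocation follows Garivier & Kaufmann (2016), and solving the allocation problem as a game follows Degenne et al. (2019). Separating exploration from verification is due to Karnin (2016). Dual formulas for nonparametric divergences go back to Honda & Takemura (2010); Agrawal et al. (2021) combine them with mixture martingales.

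In planning, the alternative set is nonconvex, since values multiply transition probabilities across layers. The backups below optimize over this set globally.

### 3.1 EVIDENCE AT A Q–NODE

Encode an outcome $(r,c)$ as a probability vector $\phi$ with $2|\mathrm{ch}(e)|$ coordinates. It has mass $r$ at $(c,1)$ and mass $1-r$ at $(c,0)$. A model $q$ has mean vectors $z_e=\mathbb E_{q_e}\phi$, and these determine its values:
$$Q(e)=\sum_{c\in\mathrm{ch}(e)}\big[\beta_hz_{e,c,1}+(z_{e,c,0}+z_{e,c,1})V(c)\big].\tag{1}$$
We therefore also regard $\mathrm{Alt}(a)$ as a set of vectors $z=(z_e)_e$. For a law $\nu$ on the outcomes of one edge, define
$$K(\nu,z_e)=\sup\{\mathbb E_\nu\ln\langle u,\phi\rangle:\ u\ge0,\ \langle u,z_e\rangle\le1\}\ \ge0 .$$
If edge $e$ holds $n_e$ samples with empirical law $\widehat p_e$, its *evidence* against $z_e$ is $S_e(z_e)=n_eK(\widehat p_e,z_e)$. This is zero if $n_e=0$.

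For positive $z_e$, the evidence is a sum over successors. Suppose that $n_c$ samples reach $c$, with rewards $r_i$. Optimizing the share of the constraint $\langle u,z_e\rangle\le1$ given to $c$ yields the share $n_c/n_e$. Hence
$$S_e(z_e)=\sum_c\left[n_c\ln\frac{n_c}{n_e}+\max_{\lambda\in[0,1]}\sum_{i\text{ reaching }c}\ln\Big(\frac{\lambda r_i}{z_{e,c,1}}+\frac{(1-\lambda)(1-r_i)}{z_{e,c,0}}\Big)\right].\tag{2}$$

### 3.2 PROFILE BACKUPS AT Q–NODES AND V–NODES

Fix an integer $m$. A *grid point* is a $z$ whose coordinates are positive multiples of $1/m$. Define rounded values $\widetilde Q,\widetilde V$ by recursion (1), rounding each summand down to a multiple of $1/m$.

Consider a cost $F(z)=\sum_ex_eS_e(z_e)$ with $x_e\in[0,1]$. By (2), it has the form $\sum_{e,c}F_{e,c}(z_{e,c})$. On a tree, the *profile* $J(v)$ of a node is the least cost of a grid assignment to its subtree that gives the node rounded value $v$.

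A terminal state has $J(0)=0$ and $J=\infty$ elsewhere. At a max state,
$$J_s(v)=\min\Big\{\sum_aJ_{s,a}(v_a):\ \max_av_a=v\Big\},\tag{3}$$
and a min state uses the constraint $\min_av_a=v$. At an edge, write $|z_c|=z_{c,0}+z_{c,1}$ and let $\lfloor\cdot\rfloor_m$ denote rounding down. Then
$$J_e(v)=\min\Big\{\sum_c[F_{e,c}(z_c)+J_c(v_c)]:\ \sum_c|z_c|=1,\ \sum_c\big\lfloor\beta_hz_{c,1}+|z_c|v_c\big\rfloor_m=v\Big\}.\tag{4}$$

The *challenger* to $a$ is a grid point that minimizes $F$ subject to
$$\max_{b\ne a}\widetilde Q(s_0,b)-\widetilde Q(s_0,a)>\varepsilon+N/m.\tag{5}$$
It is obtained from the profiles of the root edges by backtracking. If the graph has transpositions, we enumerate their rounded values and run the same backups for each assignment.

### 3.3 THE PLTS PLANNER

Fix $\eta\in(0,1/10]$ and let $\alpha=(1+\eta)/(1-\eta)$. PLTS runs phases $n=2,4,8,\dots$, each with fresh data and with parameters
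$$\bar n=\lceil n\ell\rceil,\qquad m=24N^4\bar n,\qquad L=\ln m,\qquad R=5N^2L^2/\eta.$$

1. **Survey.** For each edge $e$, make $n$ queries with a plan having $x_e=1$. Form $S_e$ from the outcomes of these queries at $e$.
2. **Design.** Let $\Phi_a(x)=\inf_{z\in\mathrm{Alt}(a)}\sum_ex_eS_e(z_e)$. Using challengers as approximate supergradients, find $a$, $x$ and $v$ such that
$$\sup_{a',x'}\Phi_{a'}(x')-3\le v\le\Phi_a(x).\tag{6}$$
If $v<R/\eta$, go to the next phase.
3. **Test.** Make $n'=\lceil\alpha^2n(\ell+2R)/v\rceil$ new queries with plan $x$. Let $F'=\sum_eS'_e$ be their total evidence, and compute the challenger $z$ to $a$ for $F'$. If $F'(z)\ge\ell+R$, output $a$. Otherwise go to the next phase.

## 4 THEORETICAL ANALYSIS

We first control the evidence on one edge, then pass to the whole search, and finally turn to computation. Throughout, $C_0$ denotes a universal constant.

### 4.1 A SINGLE EDGE

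**Lemma 1** (Duality). *Let $\nu$ be an outcome law, and let $z,z'$ be mean vectors for one edge.*

*(a) If $q$ has mean $z$, then $K(\nu,z)\le\mathrm{KL}(\nu\|q)$.*

*(b) If $z'\ge(1-\theta)z$ with $0\le\theta<1$, then $K(\nu,z')\le K(\nu,z)-\ln(1-\theta)$.*

*(c) If $z>0$, there is a function $f$ with $0<f\le1/\min_jz_j$ almost surely, $K(\nu,z)=\mathbb E_\nu\ln f$, and $\mathbb E_\nu[\phi/f]\le z$. Moreover, some law $q\ge\nu/f$ has mean $z$ and $\mathrm{KL}(\nu\|q)=K(\nu,z)$.*

**Lemma 2** (Relative concentration). *Consider $t\le\bar n$ independent queries, each visiting $e$ with probability $\omega$. For each grid vector $z_e$, with probability at least $1-3m^{-N-3}$,*
$$\big|S_e(z_e)-t\omega K(p_e,z_e)\big|\le\eta\,t\omega K(p_e,z_e)+8NL^2/\eta.$$

Both lemmas are proved in Appendix A. Apart from a logarithmic term, the error in Lemma 2 is proportional to the evidence itself. A survey of length nearly linear in $T^\star$ is therefore enough.

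### 4.2 FROM EDGES TO THE WHOLE SEARCH

**Theorem 1** (Lower bound). *Every family of $\delta$-correct planners satisfies*
$$\liminf_{\delta\to0}\mathbb E_p[\tau]/\ell\ge T^\star.$$
*If $p$ has exactly one correct answer, then also $\mathbb E_p[\tau]\ge T^\star\ln\frac1{2.4\delta}$ for every $\delta\le1/e$.*

This adapts the bounds of Garivier & Kaufmann (2016) and Degenne & Koolen (2019). Our first main result matches it.

**Theorem 2** (Instance optimality of PLTS). *Under Assumption 1, with a generative model on any graph or with rollouts on a tree, PLTS is $\delta$-correct. If $T^\star<\infty$, then*
$$\mathbb E_p[\tau]\le(1+9\eta)\,T^\star\ell+C_0\,\frac{(1+T^\star)N^3}{\eta^2}\ln^2\frac{N\ell(1+T^\star)}{\eta}.$$
*With $\eta=\min\{1/10,\ell^{-1/3}\}$, it follows that $\mathbb E_p[\tau]/\ell\to T^\star$. PLTS is polynomial-time on trees, and on graphs with any fixed number of transpositions.*

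**Proposition 1** (Size of $T^\star$). *Let $\Delta$ be $\varepsilon$ plus the difference between the two largest root action-values. With a generative model, $T^\star\ge g/(2\Delta)$. With rollouts on a tree having at most $A$ actions per state, $T^\star\le2A^H/\Delta^2$.*

Theorem 2 is proved in Appendix C. Theorem 1 and Proposition 1 are proved in Appendix D.

**Remark 1.** When the correct answer is unique and $T^\star\ge1$, PLTS with $\eta=1/10$ is within a factor $\widetilde O(N^3)$ of every $\delta$-correct planner. This holds on each instance and at every $\delta\le1/e$.

### 4.3 THE PRICE OF TRANSPOSITIONS

**Theorem 3** (Statistical–computational gap). *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $c\in(0,1)$ and $C\ge1$. Consider undiscounted MDPs with $H=3$, $\varepsilon=0$ and a generative model. No $\delta$-correct polynomial-time planner satisfies either of the following on all such MDPs with a unique best root action:*

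*(i) $\mathbb E_p[\tau]\le CN^C(1+T^\star)^{2-c}$ at $\delta=1/20$;*

*(ii) $\mathbb E_p[\tau]\le CN^C(1+T^\star)^{2-c}\,\ell+C\big(N(1+T^\star)\big)^C$ for all $\delta\le1/20$.*

**Theorem 4** (The exponent is sharp). *Under Assumption 1 and with a generative model, a $\delta$-correct polynomial-time planner achieves, on every graph,*
$$\mathbb E_p[\tau]\le C_0N^5(1+T^\star)^2\big(\ell+\ln(N(1+T^\star))\big).$$

The proofs are in Appendix E. The hard instances have two root actions that share a layer of noisy rewards. If a given graph has no large cut, no change to those rewards alone can reverse the ranking, and $T^\star$ grows only like the inverse gap. If it has a large cut, a tiny change reverses the ranking. A planner that stops early has therefore certified that no large cut exists.

### 4.4 MEMORY AND COMPUTATION

**Lemma 3** (Accuracy and cost of the backups). *Let $F(z)=\sum_ew_eK(\nu_e,z_e)$, where $w_e\ge0$ and $\sum_ew_e\le N\bar n$.*

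*(a) Every grid point satisfying (5) lies in $\mathrm{Alt}(a)$, and one of them has $F\le\inf_{\mathrm{Alt}(a)}F+1/2$.*

*(b) Suppose the $\nu_e$ are empirical laws and the graph has $k$ transpositions. A challenger can be computed with $O(N(m+1)^{k+5})$ arithmetic operations and $O(Nm^2)$ one-dimensional concave maximizations.*

The proof is in Appendix B. Each profile has $m+1$ entries, so its length does not multiply from one layer to the next. We use only tolerance $1$ in part (a). All steps then tolerate inverse-polynomial numerical error, and polynomially many bits suffice.

## 5 DISCUSSION

**The remainder must depend on the tree size.** Take $H=2$, terminal rewards and $\varepsilon=0$. One root action leads to a sure reward of $1/2$. The other leads to a state with $A$ actions, exactly one of which pays $1$ while the rest pay $0$. Splitting the queries between the two paying actions shows $T^\star\le2/\ln(4/3)$. Finding a randomly placed paying action still takes $\Omega(A)$ queries.

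**Hardness does not come from a large unrolled tree.** The instances in Theorem 3 have horizon three, so their unrolled trees have polynomial size. Unrolling discards the knowledge that certain states are identical. It is the optimal use of this knowledge that is hard.

## 6 CONCLUSION

On finite stochastic trees, likelihood profiles carry distributional information through both kinds of node in polynomial time, and they attain the exact instance-optimal constant. With transpositions and a generative model, the same constant remains statistically attainable. Efficient planners then pay a quadratic price on some instances, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

PLTS needs a known finite graph and surveys all of it, and the size of a full tree is exponential in its depth. The polynomial running time also has high degree. The results settle a complexity question; we report no experiments. An incremental version that expands only part of the tree remains open.

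## REFERENCES

Agrawal, S., Koolen, W., Juneja, S. (2021). Optimal best-arm identification methods for tail-risk measures. *NeurIPS*.

Al Marjani, A., Proutiere, A. (2021). Adaptive sampling for best policy identification in Markov decision processes. *ICML*.

Anonymous (n.d.). Distributional Monte–Carlo tree search with Thompson sampling in stochastic environments. Manuscript.

Boone, V., Maillard, O.-A. (2025). The regret lower bound for communicating Markov decision processes. Preprint.

Cover, T., Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Trans. Inf. Theory*.

Cover, T., Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Degenne, R., Koolen, W. (2019). Pure exploration with multiple correct answers. *NeurIPS*.

Degenne, R., Koolen, W., Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.

Garey, M., Johnson, D., Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theor. Comput. Sci.*

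Garivier, A., Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Honda, J., Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.

Jonsson, A., Kaufmann, E., Ménard, P., Domingues, O., Leurent, E., Valko, M. (2020). Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*.

Kane, D., Liu, S., Lovett, S., Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. *COLT*.

Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.

Kaufmann, E., Koolen, W. (2017). Monte-Carlo tree search by best arm identification. *NeurIPS*.

Kone, C., Jamieson, K. (2026). Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921.

Kulmburg, A., Althoff, M. (2021). On the co-NP-completeness of the zonotope containment problem. *Eur. J. Control*.

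Nameki, S., Nakamura, A., Komiyama, J., Tabata, K. (2026). An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600.

Narang, A., Wagenmaker, A., Ratliff, L., Jamieson, K. (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. *NeurIPS*.

van Erven, T., Grünwald, P., Mehta, N., Reid, M., Williamson, R. (2015). Fast rates in statistical and online learning. *JMLR*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A PROOFS FOR A SINGLE EDGE

We use two facts about portfolios. In both, $\lambda$ ranges over the probability simplex in $\mathbb R^d$.

**(P1)** Let $W\ge0$ be a random vector. If $\lambda^\star$ maximizes $\mathbb E\ln\langle\lambda,W\rangle$ with finite value, then $\mathbb E[W_j/\langle\lambda^\star,W\rangle]\le1$ for every $j$ (Cover & Thomas, 2006, Theorem 16.2.1).

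**(P2)** For vectors $w_1,\dots,w_t\ge0$ and the uniform probability measure $d\lambda$,
$$\max_\lambda\prod_i\langle\lambda,w_i\rangle\le(t+1)^{d-1}\int\prod_i\langle\lambda,w_i\rangle\,d\lambda$$
(Cover & Ordentlich, 1996).

**Proof of Lemma 1.** (a) For feasible $u$, the variational inequality for relative entropy gives
$$\mathbb E_\nu\ln\langle u,\phi\rangle\le\mathrm{KL}(\nu\|q)+\ln\langle u,z\rangle\le\mathrm{KL}(\nu\|q).$$

(b) If $u$ is feasible for $z'$, then $(1-\theta)u$ is feasible for $z$.

(c) Substituting $u_j=\lambda_j/z_j$ gives $K(\nu,z)=\max_\lambda\mathbb E_\nu\ln\langle\lambda,\phi/z\rangle$. The maximum is attained because the objective is bounded above and upper semicontinuous. Put $f=\langle\lambda^\star,\phi/z\rangle$. Then (P1) gives $\mathbb E_\nu[\phi/f]\le z$.

Each unit vector $\mathbf e_j$ encodes an outcome, so we may define
$$q=\nu/f+\sum_j\big(z_j-\mathbb E_\nu[\phi_j/f]\big)\,\delta_{\mathbf e_j}.$$
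This measure integrates $\phi$ to $z$, and hence has total mass one. Since $q\ge\nu/f$, we have $\mathrm{KL}(\nu\|q)\le\mathbb E_\nu\ln f$. Part (a) gives equality. ∎

The set $\mathrm{Alt}(a)$ is relatively open in $z$. Any point of it can thus be mixed with a little of the uniform vector, at arbitrarily small cost by (b). Consequently
$$\Gamma_a(x)=\inf_{z\in\mathrm{Alt}(a)}\sum_ex_e\rho_eK(p_e,z_e).\tag{7}$$
By (c), the infimum defining $\Gamma_a$ may also be restricted to models in which every $dp_e/dq_e$ is bounded.

**Proof of Lemma 2.** Take $f$ from Lemma 1(c) for $(p_e,z_e)$. Let $Y_i=\ln f(\phi_i)$ if query $i$ visits $e$, and let $Y_i=0$ otherwise. Summing $\mathbb E[\phi/f]\le z_e$ over coordinates gives $\mathbb E[1/f]\le1$. Therefore
$$Y_i\le L,\qquad \mathbb Ee^{-Y_i}\le1,\qquad \mu:=\mathbb EY_i=\omega K(p_e,z_e).$$

We derive a Bernstein bound from these facts, as in van Erven et al. (2015). Put $\psi(y)=e^{-y}-1+y$, so that $\mathbb E\psi(Y_i)\le\mu$. For $y\le L$ and $|s|\le1/L$,
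$$e^{sy}-1-sy\le3Ls^2\psi(y).$$
For $y\le0$, this follows by comparing power series. For $0\le y\le L$, the left side is at most $s^2y^2$, and $\psi(y)\ge y^2/(2+y)$.

Hence $\mathbb Ee^{sY_i}\le\exp(s\mu+3Ls^2\mu)$. Take $s=\pm\eta/(3L)$ and $w=(N+3)L$. Outside an event of probability $2e^{-w}$,
$$\Big|\sum_iY_i-t\mu\Big|\le\eta t\mu+3Lw/\eta .$$

Next,
$$0\le S_e(z_e)-\sum_iY_i=\max_\lambda\sum_{i\text{ visiting }e}\ln\Big\langle\lambda,\frac{\phi_i}{z_ef(\phi_i)}\Big\rangle .$$
For fixed $\lambda$, the exponential of the sum has expectation at most one, because $\mathbb E[\phi/f]\le z_e$. By (P2) and Markov's inequality, the maximum is at most $NL+w$ outside an event of probability $e^{-w}$. Finally, $3Lw/\eta+NL+w\le8NL^2/\eta$, since $N\ge4$. ∎

## B PROOF OF LEMMA 3

**Tilting.** Fix root actions $a\ne b$ and $\theta\in[0,1]$. On every edge, replace the reward by a constant with probability $\theta$, leaving the successor unchanged.

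- On a tree, the constant is $1$ on $(s_0,b)$ and all edges below it, and $0$ elsewhere.
- On any other graph, the constant is $1$ on $(s_0,b)$ and $0$ elsewhere.

Each new law dominates $1-\theta$ times the old one, and the same holds for the mean vectors. Maxima, minima and averages commute with nondecreasing affine maps. Hence $D=Q(s_0,b)-Q(s_0,a)$ becomes
$$(1-\theta)D+\theta g.\tag{8}$$
Taking $\theta=1$ shows that $\mathrm{Alt}(a)$ is nonempty.

**Part (a).** Backward induction gives $0\le Q-\widetilde Q\le N/m$. Thus (5) implies membership in $\mathrm{Alt}(a)$. Conversely, a grid point satisfies (5) if $D>\varepsilon+2N/m$ for some $b$.

Let $z\in\mathrm{Alt}(a)$, with $D(z)>\varepsilon$ for the action $b$. Tilt with $\theta=1/(8N\bar n)=3N^3/m$ to obtain $z'$. Since $\varepsilon\le g/2$ and $g\ge2/N$, (8) gives
$$D(z')\ge\varepsilon+\theta g/2\ge\varepsilon+3N^2/m.$$

On each edge, set $z''_j=(\lfloor(m-N)z'_j\rfloor+1)/m$. These numbers sum to at most one; add the remainder to the first coordinate. Then $z''$ is a grid point and $z''\ge(1-N/m)z'$.

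In (1), $Q(e)$ is a $z_e$-average of numbers in $[0,1]$. Passing from $z'$ to $z''$ therefore changes each value by at most $HN/m\le N^2/(2m)$. It follows that $D(z'')\ge\varepsilon+2N^2/m$, so $z''$ satisfies (5). By Lemma 1(b),
$$F(z'')\le F(z)-N\bar n\big[\ln(1-\theta)+\ln(1-N/m)\big]\le F(z)+3N\bar n\theta=F(z)+3/8.$$

**Part (b).** First tabulate every $F_{e,c}$ using (2). On a tree, distinct children have disjoint sets of edges below them. Their costs therefore add, which proves (3) and (4) by induction.

Evaluate (3) by merging one action at a time, at cost $O(m^2)$ per action. Evaluate (4) by merging one successor at a time. The table is indexed by the two partial sums, so it has $O(m^2)$ entries. Each entry has $O(m^3)$ extensions $(z_{c,0},z_{c,1},v_c)$. At the root, enumerate $b$ and the values of $a$ and $b$, and minimize the other profiles freely. The total cost is $O(Nm^5)$.

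With $k$ transpositions, enumerate the $(m+1)^k$ assignments of their rounded values. Each parent treats a transposition as a leaf with the assigned value and zero cost. The transposition's own profile, evaluated at that value, is added once. The resulting problem is a forest. By backward induction over layers, its feasible assignments are exactly the grid points having the prescribed rounded values. ∎

## C PROOF OF THEOREM 2

**Step 1: the design can be computed.** Fix $a$. The function $\Phi_a$ is concave. At an iterate $x^i$, compute the challenger $z^i$ and put $G^i=(S_e(z^i_e))_e$. By Lemma 3,
$$\langle x^i,G^i\rangle\le\Phi_a(x^i)+1,\qquad \langle x,G^i\rangle\ge\Phi_a(x)\quad\text{for all }x\in\mathcal P.$$

Projected online gradient ascent has average regret at most $D_0G_0/\sqrt I$ after $I$ steps, on a domain of diameter $D_0$ with gradients of norm at most $G_0$ (Zinkevich, 2003). Here $D_0\le\sqrt N$ and $G_0\le\sqrt N\,nL$. After $I=\lceil(NnL)^2\rceil$ steps, the average iterate $\bar x$ satisfies
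$$\Phi_a(\bar x)\ge\frac1I\sum_i\langle x^i,G^i\rangle-1\ge\sup_x\Phi_a(x)-2.$$
Let $v_a$ be the cost of the challenger at $\bar x$, minus one. Choosing the action with the largest $v_a$ gives (6).

If the test is run, then $v\ge R/\eta$. Since $\alpha^2\eta\le0.15$ and $n\ell\ge2$,
$$n'\le\alpha^2\eta\,n(\ell+2)+1\le0.45\,n\ell+1\le n\ell .$$
Thus Lemmas 2 and 3 apply to both the survey and the test.

A phase makes at least $n$ queries before it computes anything. Projection onto $\mathcal P$ is a convex quadratic program. The claim about running time now follows from Lemma 3(b).

**Step 2: correctness.** Condition on the history before a test. Let $z^\circ$ be the mean vector of $p$. Discard its zero coordinates, on which $\phi$ vanishes almost surely.

Fix portfolios $(\lambda_e)_e$ and multiply the factors $\langle\lambda_e,\phi/z_e^\circ\rangle$ over all outcomes seen in the test. Each factor has conditional mean one, so the product has mean one. Integrating over the portfolios and applying (P2) on each edge gives $\mathbb E\exp F'(z^\circ)\le m^N$.

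A wrong output means $z^\circ\in\mathrm{Alt}(a)$. By Lemma 3 and the stopping rule, this implies
$$F'(z^\circ)\ge\ell+R-1\ge\ell+\ln n+NL .$$
By Markov's inequality, this has probability at most $\delta/n$. Summing over $n=2,4,\dots$ proves $\delta$-correctness.

**Step 3: a good phase.** The number of pairs consisting of an edge and a grid vector for it is at most $m^N$. So the bounds of Lemma 2 hold for all such pairs in a survey, except with probability $m^{-2}$. The same is true for a test, conditionally on the survey. Call a phase *good* if these bounds hold for its survey and for its test, if one is run. Given the past, a phase is bad with probability at most $2m^{-2}$.

In a good phase, sum the bounds over the at most $N/2$ edges. Then apply Lemma 3(a) to both the empirical cost and the population cost in (7). This gives, for all $a'$ and $x'$,
$$\big|\Phi_{a'}(x')-n\Gamma_{a'}(x')\big|\le\eta n\Gamma_{a'}(x')+R-3,$$
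and for the test,
$$\inf_{\mathrm{Alt}(a)}F'\ge(1-\eta)n'\Gamma_a(x)-R.\tag{9}$$
Together with (6), the first inequality yields
$$(1-\eta)n\Gamma^\star-R\le v\le(1+\eta)n\Gamma_a(x)+R.\tag{10}$$

Suppose the test is run, so that $R\le\eta v$. Then (10) gives $\Gamma_a(x)\ge v/(\alpha n)$ and $v\ge n\Gamma^\star/\alpha$. By the first of these, the right side of (9) is at least $(1+\eta)(\ell+2R)-R\ge\ell+R$, so PLTS stops. By the second,
$$n'\le\alpha^3T^\star(\ell+2R)+1.\tag{11}$$
Finally, (10) shows that a good phase does run its test whenever $n\ge2T^\star R/\eta$.

**Step 4: expected number of queries.** Write $m_n$ and $R_n$ for the parameters of phase $n$. Let $n^\star$ be the first phase from which $n\ge2T^\star R_n/\eta$ always holds. With $\Lambda=\ln(N\ell(1+T^\star)/\eta)$, the definition of $R_n$ gives
$$n^\star=O\big((1+T^\star)N^2\Lambda^2/\eta^2\big),\qquad R_{n^\star}=O(N^2\Lambda^2/\eta).$$

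The queries fall into four groups.

- Surveys up to phase $n^\star$ cost at most $2Nn^\star$.
- Among those phases, at most one good phase runs a test. Its cost is bounded by (11).
- Tests in bad phases have expected total cost at most $\sum_n2m_n^{-2}n\ell\le1$.
- A phase $n>n^\star$ is reached only if phase $n/2$ is bad, and it costs at most $Nn+n\ell\le m_{n/2}$. These phases contribute at most $\sum_n2/m_{n/2}\le1$ in expectation.

Therefore
$$\mathbb E_p[\tau]\le\alpha^3T^\star(\ell+2R_{n^\star})+2Nn^\star+3 .$$
Since $\alpha^3\le1+9\eta$, the stated bound follows. Combined with Theorem 1, it gives the limit. ∎

## D PROOFS OF THEOREM 1 AND PROPOSITION 1

Given the past, the visit probabilities of any query have the form $x_e\rho_e$ with $x\in\mathcal P$. For rollouts, this follows from conservation of probability flow, even if the actions depend on rewards seen during the rollout.

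**A unique correct answer.** Call this answer $a$, and assume $\mathbb E_p\tau<\infty$. By convexity, the expected visit counts equal $\mathbb E_p[\tau]\,x_e\rho_e$ for some $x\in\mathcal P$. The output is $a$ with probability at least $1-\delta$ under $p$, and with probability at most $\delta$ under any $q\in\mathrm{Alt}(a)$. Write $\mathrm{kl}$ for binary relative entropy. The chain rule and data processing give
$$\mathbb E_p[\tau]\sum_ex_e\rho_e\mathrm{KL}(p_e\|q_e)\ge\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}.$$
Taking the infimum over $q$ proves the claim.

**The general case.** Fix $\xi\in(0,1)$ and a root action $a$. Restrict $\mathrm{Alt}(a)$ to models with bounded $dp_e/dq_e$, as permitted in Appendix A. Apply the minimax theorem to the compact polytope $\mathcal P$ and the convex hull of the vectors $(\mathrm{KL}(p_e\|q_e))_e$. This gives finitely many $q^j\in\mathrm{Alt}(a)$ and probability weights $w_j$ with
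$$\sum_jw_j\sum_ex_e\rho_e\mathrm{KL}(p_e\|q^j_e)\le\Gamma^\star+\xi\qquad\text{for all }x\in\mathcal P.$$

Continue sampling arbitrarily after $\tau$, and let $Z^j_t$ be the log-likelihood ratio of $p$ to $q^j$ after $t$ queries. The increments of $\sum_jw_jZ_t^j$ have conditional mean at most $\Gamma^\star+\xi$. Their conditional variances are uniformly bounded, because each single-edge log-ratio $Y$ is bounded above and satisfies $\mathbb E_pe^{-Y}\le1$.

Put $t=\lfloor(1-\xi)\ell/(\Gamma^\star+2\xi)\rfloor$. By Chebyshev's inequality, with probability tending to one as $\delta\to0$, the weighted sum is at most $(1-\xi)\ell$. On that event, some $Z^j_t$ is at most $(1-\xi)\ell$. For each $j$, a change of measure gives
$$\mathbb P_p\big(\tau\le t,\ \text{output }a,\ Z^j_t\le(1-\xi)\ell\big)\le e^{(1-\xi)\ell}\delta=\delta^\xi.$$
Summing over $j$ and $a$ shows that $\mathbb P_p(\tau\le t)\to0$. Letting $\xi\to0$ proves Theorem 1. ∎

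**Proof of Proposition 1.** For each $a$, some $b\ne a$ has $D\ge\varepsilon-\Delta$ under $p$. By (8), tilting $p$ gives a model in $\mathrm{Alt}(a)$ whenever $\theta/(1-\theta)>2\Delta/g$. Each edge then has relative entropy at most $-\ln(1-\theta)\le\theta/(1-\theta)$. With a generative model, this shows $\Gamma^\star\le2\Delta/g$.

For rollouts, let $a$ be a best action and let $q\in\mathrm{Alt}(a)$. Some root action-value differs between $p$ and $q$ by at least $\Delta/2$. Take that action first. At max states, play optimally for the model in which this value is larger. At min states, play optimally for the other model.

The expected returns of this deterministic policy under $p$ and $q$ differ by at least $\Delta/2$. By Pinsker's inequality, its trajectory laws have relative entropy at least $\Delta^2/2$. The uniformly random policy has $x_e\ge A^{-H}$ on every edge. The chain rule therefore gives $\Gamma^\star\ge A^{-H}\Delta^2/2$. ∎

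## E PROOFS FOR GRAPHS WITH TRANSPOSITIONS

**Proof of Theorem 3.** Given a simple graph with $U$ vertices, $M$ links and an integer $1\le\kappa\le M$, it is NP-complete to decide whether some cut contains at least $\kappa$ links (Garey et al., 1976). We encode this question as a comparison of two support functions, in the spirit of Kulmburg & Althoff (2021). Narang et al. (2024) study the statistical benefit of noise cancellation between policies.

*Construction.* Take $\beta_0=\beta_1=\beta_2=1/3$ and a small $\sigma>0$.

- Layer 2 has one state for each vertex $i$. Its only action pays a Bernoulli reward with mean $\mu_i=1/2$ and terminates.
- In layer 1, a *move* $(i,j)$ draws a uniform vertex, replaces it by $i$ if it equals $j$, and goes to the corresponding state. Moves pay zero. For each link $\{i,j\}$ there is a state offering $(i,j)$ and $(j,i)$. A *free* state offers all ordered pairs. A *flat* state offers only $(1,1)$.
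- Root action $b$ pays zero and goes to a uniformly random link state. Root action $a$ pays $\sigma$. It goes to the free state with probability $(\kappa-1)/M$, and to the flat state otherwise.

Every move lists all $U$ vertex states as possible successors. Hence $N\ge4MU$, and $N$ is polynomial in $U$. Call this model $p$. Its unique best root action is $a$.

Now let the means $\mu_i$ be arbitrary, with average $\bar\mu$. The expected last reward after move $(i,j)$ is $\bar\mu+(\mu_i-\mu_j)/U$. Therefore
$$3\big[Q(s_0,a)-Q(s_0,b)\big]=\sigma+\frac{(\kappa-1)(\max_i\mu_i-\min_i\mu_i)-\sum_{\{i,j\}}|\mu_i-\mu_j|}{MU},\tag{12}$$
where the sum runs over links.

*Case 1: every cut has fewer than $\kappa$ links.* We have
$$\sum_{\{i,j\}}|\mu_i-\mu_j|=\int\mathrm{cut}\{i:\mu_i>s\}\,ds\le(\kappa-1)(\max_i\mu_i-\min_i\mu_i).$$
So (12) is at least $\sigma$ for every $\mu$.

An alternative may also change the transitions and the other rewards. Let $q$ be any model with $\mathrm{KL}(p_e\|q_e)\le y$ on all edges, and put $\zeta=\sqrt{y/2}$. By Pinsker's inequality, every transition law moves by at most $\zeta$ in total variation. The last-layer means of $q$ lie in an interval of length $2\zeta$. A reward that is constant under $p$ keeps its value with $q$-probability at least $e^{-y}$, so its mean moves by at most $y$.

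Let $q^\circ$ agree with $p$ in layers 0 and 1, and with $q$ in layer 2. We compare $q$ with $q^\circ$, multiplying all values by three.

- Layer-1 values differ by at most $y+\zeta\cdot2\zeta=2y$.
- Under $q^\circ$, layer-1 values lie in an interval of length $2\zeta$. Root action-values therefore differ by at most $y+2y+\zeta\cdot2\zeta=4y$.

Equation (12) applies to $q^\circ$, so
$$3\big[Q_q(s_0,a)-Q_q(s_0,b)\big]\ge\sigma-8y.$$
Every $q\in\mathrm{Alt}(a)$ thus has an edge with relative entropy greater than $\sigma/8$. The uniform plan gives $T^\star\le4N/\sigma$, and hence
$$1+T^\star\le5N/\sigma.\tag{13}$$

*Case 2: some cut has at least $\kappa$ links.* Define $q$ by raising the Bernoulli means on one side of this cut by $\xi=2MU\sigma\le N\sigma$. We will have $\xi\le1/4$. Then (12) is at most $-\sigma$, so $q\in\mathrm{Alt}(a)$. Each query contributes relative entropy at most $-\frac12\ln(1-4\xi^2)\le4\xi^2$.

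The event of outputting $a$ within $t$ queries has $q$-probability at most $\delta$. Let $P$ be its $p$-probability. Data processing gives $P\ell-\ln2\le4t\xi^2$. Outputting $b$ has $p$-probability at most $\delta$. Hence
$$\mathbb P_p(\tau\le t)\le\delta+\frac{\ln2+4t\xi^2}{\ell}.\tag{14}$$

*The decision procedure.* Suppose a planner satisfies (i) or (ii). In case (i), take $\delta=1/20$. In case (ii), take $\delta\le1/20$ with $\ell$ between $(5N^2/\sigma)^C$ and twice that number. Put
$$t=\big\lceil6CN^C(5N/\sigma)^{2-c}\,\ell\big\rceil.$$

In Case 1, (13) gives $\mathbb E_p\tau\le t/3$. The planner then stops within $t$ queries with probability at least $2/3$.

In Case 2, $4t\xi^2/\ell=O(CN^{C+4}\sigma^c)$. Choose $1/\sigma$ to be a sufficiently large integer, polynomial in $N$, so that this quantity is at most $1/20$ and $\xi\le1/4$. Then (14) is at most $1/10+\ln2/\ln20<1/3$.

The numbers $t$ and $\ell$ are polynomial in $U$, and $p$ can be simulated in polynomial time with negligible error. Running the planner for $t$ queries therefore decides MAX-CUT with bounded error. This would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

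**Proof of Theorem 4.** For $n=2,4,\dots$, sample every edge $n$ times. Compute values $\widehat Q$ from the empirical mean vectors by (1), and put
$$\zeta_n=\sqrt{\frac{\ell+\ln(2Nn^2)}{2n}}.$$
By Hoeffding's inequality, all $N$ coordinates are within $\zeta_n$ of their means, except with probability $\delta/n^2$. On that event, (1) gives $|\widehat Q-Q|\le N\zeta_n$ on every edge.

Output the empirically best root action $a$ as soon as
$$\max_{b\ne a}\widehat Q(s_0,b)-\widehat Q(s_0,a)+2N\zeta_n\le\varepsilon .$$
This planner is $\delta$-correct and polynomial-time.

On the event above, it stops whenever $4N\zeta_n\le\Delta$. A phase $n$ beyond the first such phase is reached with probability at most $4/n^2$, and it costs at most $Nn$ queries. Hence
$$\mathbb E_p[\tau]=O\big(N^3\Delta^{-2}(\ell+\ln(N/\Delta))\big).$$
Proposition 1 gives $1/\Delta\le2T^\star/g\le NT^\star$, which completes the proof. ∎
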